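# Larger Constant Stepsizes for Incrementally Updated Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the incrementally updated gradient method for a sum of smooth, possibly nonconvex, functions plus a convex function, with gradients that are at most $K$ iterations old. Tseng and Yun proved global convergence for stepsizes below $2\underline\lambda/(L(2K+1))$, where $L$ is the sum of the gradient Lipschitz constants and the scaling matrices have eigenvalues in $[\underline\lambda,\chi\underline\lambda]$. We show that, under the same assumptions, this bound can be increased for every $K\ge1$. For $K\ge2$, the largest factor by which it can be multiplied lies between $1+1/(10\sqrt\chi-7)$ and $\min\{3/2,\,1+1/\sqrt\chi\}$. In particular, it lies between $4/3$ and $3/2$ for the proximal incremental aggregated gradient method. Under a local error bound, convergence is linear throughout the enlarged range.

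**Keywords** Incrementally updated gradient method · Stepsize threshold · Time-varying delays · Error bound · Linear convergence

## 1 Introduction

We are concerned with minimizing the sum of many smooth functions and one convex, possibly nonsmooth, function. Since a full gradient is expensive, an *incrementally updated gradient* (IUG) method stores one gradient for each smooth function, refreshes only a few of them per iteration, and computes its search direction from their sum. Blatt, Hero, and Gauchman [1] showed that a method of this kind converges with a constant stepsize. Tseng and Yun [2] allowed constraints, regularization, variable scaling matrices, and arbitrary delays of at most $K$ iterations. They proved global convergence for stepsizes below $2\underline\lambda/(L(2K+1))$ [2, Theorem 4.1]. Under an error bound, they proved linear convergence for stepsizes below an unspecified threshold that depends on the error bound constant [2, Theorem 6.1].

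Later work has concentrated on the unscaled version, known as the proximal incremental aggregated gradient (PIAG) method. Explicit rates for strongly convex problems were obtained in [3–6], with smaller stepsizes. Sun et al. [7] analyzed convex and nonconvex problems for stepsizes below $2/(L(2K+1))$, and obtained linear convergence in this range for convex problems with quadratic growth. Peng, Zhang, and Zhang [8] obtained linear convergence for nonconvex problems, again with a threshold that depends on the error bound constant. One can also adapt the stepsize to the observed delays [9] or change the iteration [10]. To our knowledge, the bound in [2] is still the largest published one for a constant stepsize and arbitrary bounded delays. Scalar linear equations suggest that there is room for improvement. There, the sharp stability limit for the product of gain and maximal delay is the Myshkis constant $3/2$, rather than $1$; see [11, 12].

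In this paper, we enlarge the stepsize range in the full setting of [2]; see Theorem 4.1. For PIAG with $K\ge2$, the gain is a factor of $4/3$, and no factor above $3/2$ is possible. For variable scaling matrices whose eigenvalue bounds have ratio $\chi$, the best factor is $1+\Theta(\chi^{-1/2})$, uniformly in $K\ge 2$; see Theorem 5.1. We also replace $L$ by a constant that is never larger and can be smaller by a factor equal to the number of smooth functions. Finally, we prove linear convergence for every stepsize in the new range; see Theorem 6.1. We do not determine the best factor exactly.

The analyses in [2, 7] take the inner product of the optimality condition for the search direction with the current step. We use instead a combination of the current step and later steps. This is a noncausal multiplier in the sense of Zames and Falb [13]; multipliers of their type were applied to optimization methods in [14]. Two other ingredients come from the theory of linear delay systems: comparing a delayed signal with the mean of its values at the two extreme delays [15, 16], and using Bessel's inequality on the delay window [17]. Our contribution is to make these devices work for nonconvex gradients, a nonsmooth term, relaxation, and variable scaling.

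## 2 Problem Setting and Framework

For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The norm on $\mathbb R^n$ is Euclidean. For square-summable sequences $u=(u_k)_{k\in\mathbb Z}$ and $v=(v_k)_{k\in\mathbb Z}$ in $\mathbb R^n$, we write $\langle u,v\rangle=\sum_k\langle u_k,v_k\rangle$ and $\|u\|^2=\langle u,u\rangle$.

Our problem is
$$
\min_{x\in\mathbb R^n}\ F(x):=f(x)+P(x),\qquad f:=\sum_{i=1}^m f_i, \tag{1}
$$
where $P$ is proper, convex, and lower semicontinuous, and each $f_i$ is continuously differentiable on an open set containing $\operatorname{dom}P$. The regularization weight of [2] is absorbed into $P$. A point $x$ is *stationary* if $-\nabla f(x)\in\partial P(x)$.

Given $x^{-K},\dots,x^0\in\operatorname{dom}P$ and a stepsize $\alpha\in\,]0,1]$, the IUG method [2, (4)–(6)] computes, for $k=0,1,\dots$,
$$
g^k=\sum_{i=1}^m\nabla f_i\big(x^{\tau_i^k}\big), \tag{2}
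$$
$$
d^k=\arg\min_d\Big\{\langle g^k,d\rangle+\tfrac12\langle d,H^kd\rangle+P(x^k+d)\Big\}, \tag{3}
$$
$$
x^{k+1}=x^k+\alpha d^k. \tag{4}
$$
All iterates lie in $\operatorname{dom}P$. PIAG with stepsize $\gamma$ is the case $\alpha=1$, $H^k=I/\gamma$. Our assumption on the method is that of [2].

**Assumption 2.1**

(a) *$k-K\le\tau_i^k\le k$ for all $i$ and $k$.*

(b) *$\underline\lambda I\preceq H^k\preceq\bar\lambda I$ for all $k$, where $0<\underline\lambda\le\bar\lambda$. We set $\chi:=\bar\lambda/\underline\lambda$.*

Our assumption on the functions is the following.

**Assumption 2.2** *There is $\ell>0$ such that, for all $\epsilon\in\{-1,1\}^m$, the map $\sum_i\epsilon_i\nabla f_i$ is $\ell$-Lipschitz on $\operatorname{dom}P$.*

By convexity of the norm, the same then holds for all $\epsilon\in[-1,1]^m$. If each $\nabla f_i$ is $L_i$-Lipschitz on $\operatorname{dom}P$, as assumed in [2], we may take $\ell=L:=\sum_iL_i$.

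If the $f_i$ are convex and differentiable on $\mathbb R^n$, we may take $\ell$ to be the Lipschitz constant of $\nabla f$ on $\mathbb R^n$. Indeed, $\frac\ell2\|\cdot\|^2-f$ and $f\pm\sum_i\epsilon_if_i$ are then convex. Hence both functions $\frac\ell2\|\cdot\|^2\pm\sum_i\epsilon_if_i$ are convex, which is equivalent to the required Lipschitz property. For example, $f_i(x)=x_i^2/2$ gives $\ell=1$ and $L=m$.

Except in Remark 4.1, we assume $K\ge2$. Our stepsize bound is
$$
\bar\alpha:=c(\chi)\,\frac{2\underline\lambda}{\ell(2K+1)},\qquad c(\chi):=1+\frac1{10\sqrt\chi-7}. \tag{5}
$$

## 3 Properties of Search Directions

This section contains the estimates needed for Theorems 4.1 and 6.1. Assumptions 2.1 and 2.2 are in force. The first lemma shows that the error bound for an aggregated gradient is halved when we compare it with the mean of two full gradients.

**Lemma 3.1** *Let $y^0,\dots,y^K\in\operatorname{dom}P$, let $j_1,\dots,j_m\in\{0,\dots,K\}$, and let $g=\sum_i\nabla f_i(y^{j_i})$. With $S=\sum_{j=0}^{K-1}\|y^{j+1}-y^j\|$, we have*
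$$
\|\nabla f(y^K)-g\|\le\ell S,\qquad \big\|\tfrac12\big(\nabla f(y^0)+\nabla f(y^K)\big)-g\big\|\le\tfrac\ell2S .
$$

*Proof* Both vectors have the form $\sum_{j=0}^{K-1}\sum_i\epsilon_{ij}(\nabla f_i(y^{j+1})-\nabla f_i(y^j))$. For the first, $\epsilon_{ij}=1$ if $j\ge j_i$ and $\epsilon_{ij}=0$ otherwise. For the second, these values are $\frac12$ and $-\frac12$. Apply Assumption 2.2 for each $j$. □

For $k\ge0$, let
$$
z^k:=x^k+d^k,\qquad \xi^k:=-g^k-H^kd^k,
$$
$$
D_k:=P(x^k)-P(z^k)+\langle\xi^k,d^k\rangle,\qquad \Gamma_k:=\sum_{j=k-K}^{k}\|x^{j+1}-x^j\| .
$$

**Lemma 3.2** *For $k\ge0$, we have $\xi^k\in\partial P(z^k)$, $D_k\ge0$, and*
$$
P(y)\ge P(x^k)-D_k+\langle\xi^k,y-x^k\rangle\quad\forall y\in\mathbb R^n, \tag{6}
$$
$$
P(x^{k+1})-P(x^k)+\alpha D_k\le\langle\xi^k,x^{k+1}-x^k\rangle, \tag{7}
$$
$$
\|\nabla f(x^k)+\xi^k\|\le(\ell+\bar\lambda/\alpha)\Gamma_k. \tag{8}
$$

*Proof* The inclusion is the optimality condition for (3), and (6) is the corresponding subgradient inequality. Taking $y=x^k$ gives $D_k\ge0$. Convexity gives $P(x^{k+1})-P(x^k)\le\alpha(P(z^k)-P(x^k))$, which is (7). Lemma 3.1 and (4) give (8). □

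We now construct the multiplier. Let $s=(s_k)_{k\in\mathbb Z}$ have finitely many nonzero terms; in Sect. 4 these will be steps of the method. Put $q:=K/3-1/2>0$ and
$$
v_k:=\frac1{1+q}\sum_{j\ge0}\Big(\frac q{1+q}\Big)^js_{k+j},\qquad\delta_k:=v_k-v_{k+1}.
$$
Then $v_k$ vanishes beyond the support of $s$ and decays geometrically as $k\to-\infty$. Moreover,
$$
\|v_k\|\le\|s\|,\qquad(1+q)v_k=s_k+qv_{k+1}. \tag{9}
$$
For $\nu\in[0,1]$, define sequences $w=w(\nu)$ and $r=r(\nu)$ by
$$
w_k:=s_k+\frac{\nu K}2\delta_k,\qquad r_k:=\frac12\sum_{j=1}^Ks_{k+j}-\frac{\nu K}4(v_{k+1}+v_{k+K+1}).
$$
They satisfy
$$
s_k=\tfrac12(w_k+w_{k+K})-(r_k-r_{k-1}). \tag{10}
$$

**Lemma 3.3** *Let $\|s\|=1$ and $t:=\frac K3\|\delta\|$. Then*
$$
\langle s,\delta\rangle=\tfrac K3\|\delta\|^2,\qquad t\le1,\qquad\|r(1)\|\le\tfrac K2t,\qquad\|r(0)\|\le\tfrac K2\big(1-\tfrac14t^2\big).
$$

*Proof* Let $\bar v_k=(v_k+v_{k+1})/2$. By (9), $s=\bar v+\frac K3\delta$. Also, $\langle\bar v,\delta\rangle=\frac12\sum_k(\|v_k\|^2-\|v_{k+1}\|^2)=0$. This gives the first two claims.

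For the third claim, let
$$
A_k=\sum_{j=1}^K\Big(j-\frac{K+1}2\Big)\delta_{k+j},\qquad B_k=\sum_{j=1}^K\delta_{k+j}.
$$
Comparing the coefficients of $v_{k+1},\dots,v_{k+K+1}$ shows that
$$
A_k=\sum_{j=1}^K\bar v_{k+j}-\tfrac K2(v_{k+1}+v_{k+K+1}).
$$
Hence $2r(1)=A+\frac K3B$. The sum $\sum_k\langle\delta_{k+i},\delta_{k+j}\rangle$ depends only on $|i-j|$, so the substitution $(i,j)\mapsto(K+1-i,K+1-j)$ gives $\langle A,B\rangle=-\langle A,B\rangle=0$.

The vectors $(j-\frac{K+1}2)_{j=1}^K$ and $(\frac K3,\dots,\frac K3)$ in $\mathbb R^K$ are orthogonal. Their squared norms are $K(K^2-1)/12$ and $K^3/9$, both at most $K^3/9$. Bessel's inequality, applied to each coordinate, yields
$$
\|A_k\|^2+\frac{K^2}9\|B_k\|^2\le\frac{K^3}9\sum_{j=1}^K\|\delta_{k+j}\|^2 .
$$
Summing over $k$ gives $4\|r(1)\|^2\le\frac{K^4}9\|\delta\|^2=K^2t^2$.

For the last claim, put $b=(K^2-1)/3$. We first show that
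$$
\frac{K^2}{\sin^2Ky}-\frac1{\sin^2y}\ge b\qquad\text{if }0<y\le\frac\pi2\text{ and }\sin Ky\ne0. \tag{11}
$$
Reducing $y$ modulo $\pi/K$ does not increase the left-hand side, so we may assume $y<\pi/K$. The function
$$
h(y)=\frac1{\sin^2y}-\frac1{y^2}=\sum_{j\in\mathbb Z\setminus\{0\}}\frac1{(y-j\pi)^2}
$$
is even and convex on $]-\pi,\pi[$, with $h(0)=1/3$. Thus the left-hand side of (11) equals $K^2h(Ky)-h(y)\ge(K^2-1)h(y)\ge b$.

Now take Fourier transforms $\hat s(\omega)=\sum_ks_ke^{-\mathrm ik\omega}$, and put $\sigma=\sin^2(\omega/2)$ and $Q=2q+1=2K/3$. By (9) and (11), for almost every $\omega$,
$$
\frac{K^2}9\|\hat\delta(\omega)\|^2=\frac{Q^2\sigma}{1+(Q^2-1)\sigma}\|\hat s(\omega)\|^2,
$$
$$
\frac4{K^2}\|\widehat{r(0)}(\omega)\|^2=\frac{\sin^2(K\omega/2)}{K^2\sigma}\|\hat s(\omega)\|^2\le\Big(1-\frac{b\sigma}{1+b\sigma}\Big)\|\hat s(\omega)\|^2 .
$$
We have $2b(1+(Q^2-1)\sigma)\ge Q^2(1+b\sigma)$ for $\sigma\in[0,1]$. Indeed, both sides are affine in $\sigma$, and the inequality reduces to $K^2\ge3$ at $\sigma=0$ and to $b\ge1$ at $\sigma=1$. Parseval's identity therefore gives $4\|r(0)\|^2/K^2\le1-t^2/2\le(1-t^2/4)^2$. □

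The errors caused by delay and curvature will be measured by
$$
\Psi(\nu):=\frac K2\|w(\nu)\|+\|r(\nu)\|+\frac12\|s\|.
$$
The choice $\nu=0$, with the estimate $\Psi(0)\le(K+\frac12)\|s\|$, leads to the constant in [2]. The next lemma quantifies the gain from a positive $\nu$.

**Lemma 3.4** *Let $\nu=2/(5\sqrt\chi-3)\in\,]0,1]$, let $w=w(\nu)$, and suppose $s_k=0$ for $k<0$. Then $\|w\|\le\frac52\|s\|$ and*
$$
\sum_{k\ge0}\langle H^ks_k,w_k\rangle\ge\bar\alpha\,\ell\,\|s\|\,\Psi(\nu). \tag{12}
$$

*Proof* By homogeneity, assume $\|s\|=1$. Lemma 3.3 gives
$$
\langle s,w(\nu)\rangle=1+\tfrac32\nu t^2,\qquad\|w(\nu)\|\le1+\tfrac32t\le\tfrac52,\qquad\|w(1)\|^2=1+\tfrac{21}4t^2 .
$$
In particular, $\|w(1)\|\le\frac78+\frac27\|w(1)\|^2=\frac{65}{56}+\frac32t^2$. Therefore
$$
\begin{aligned}
\tfrac34(2K+1)\big(1+\tfrac32t^2\big)-2\Psi(1)
&\ge K\big(\tfrac{19}{56}-t+\tfrac34t^2\big)+\tfrac98t^2-\tfrac14\\
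&\ge\tfrac37-2t+\tfrac{21}8t^2>0.
\end{aligned}
$$
Here we used $K\ge2$ and the fact that the quadratic multiplying $K$ and the final quadratic have discriminants $-1/56$ and $-1/2$. Also,
$$
\Psi(0)\le K+\tfrac12-\tfrac K8t^2\le\big(K+\tfrac12\big)\big(1-\tfrac1{10}t^2\big).
$$
Since $w(\nu)$ and $r(\nu)$ are affine in $\nu$, the function $\Psi$ is convex. Hence
$$
\Psi(\nu)\le\Big(K+\frac12\Big)\Big[1-\frac\nu4+\Big(\frac{9\nu}8-\frac{1-\nu}{10}\Big)t^2\Big]. \tag{13}
$$

For $E\succeq0$, completing the square gives $\langle Ey,y+y'\rangle\ge-\frac14\langle Ey',y'\rangle$. Apply this with $E=H^k-\underline\lambda I$, $y=s_k$, and $y'=\frac{\nu K}2\delta_k$, and sum over $k$. We obtain
$$
\sum_{k\ge0}\langle H^ks_k,w_k\rangle\ge\underline\lambda\Phi,\qquad\Phi:=1+\Big(\frac{3\nu}2-\frac9{16}(\chi-1)\nu^2\Big)t^2. \tag{14}
$$
Let $u=\sqrt\chi-1\ge0$, so that $1/\nu=1+\frac52u$ and $\chi-1=u(u+2)$. Subtracting the bracket in (13) from $(1-\frac\nu4)\Phi$ leaves at least $t^2$ times
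$$
\begin{aligned}
(1-\nu)\Big(\frac{3\nu}8+\frac1{10}\Big)-\frac9{16}(\chi-1)\nu^2
&=u\nu^2\Big(\frac{19}{16}+\frac{5u}8-\frac{9(u+2)}{16}\Big)\\
&=\frac{u(1+u)\nu^2}{16}\ge0 .
\end{aligned}
$$
Thus $\Psi(\nu)\le(K+\frac12)(1-\frac\nu4)\Phi$. Since $1/(1-\frac\nu4)=c(\chi)$, (12) follows from (14) and (5). □

## 4 IUG Method with Larger Constant Stepsize

In this section, we prove global convergence for all stepsizes below $\bar\alpha$. The main step is a descent inequality over an arbitrary interval of iterations.

**Theorem 4.1** *Let $\{x^k\}$ and $\{d^k\}$ be generated by (2)–(4) under Assumptions 2.1 and 2.2, with $\alpha<\bar\alpha$.*

(a) *There are $\varepsilon,C>0$, depending only on $K,\ell,\underline\lambda,\bar\lambda,\alpha$, such that, for all $M>N\ge0$,*
$$
F(x^M)+\varepsilon\sum_{k=N}^{M-1}\big(\|x^{k+1}-x^k\|^2+D_k\big)\le F(x^N)+C\big(D_N+\Gamma_N^2\big). \tag{15}
$$

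(b) *If $\inf_kF(x^k)>-\infty$, then $\sum_k(\|d^k\|^2+D_k)<\infty$, and all cluster points of $\{x^k\}$ are stationary for (1).*

*Proof* (a) Freeze the iterates outside $[N,M]$ by setting
$$
\tilde x^k:=x^{\min\{\max\{k,N\},M\}},\qquad s_k:=\tilde x^{k+1}-\tilde x^k,\qquad G_k:=\nabla f(\tilde x^k)\qquad(k\in\mathbb Z).
$$
Construct $v,\delta,w,r$ from $s$, with $\nu$ as in Lemma 3.4, and put $a=\nu K/2\le K/2$. These four sequences vanish for $k\ge M$ and decay geometrically as $k\to-\infty$. Since $\{G_k\}$ is bounded, all sums below converge absolutely.

*The smooth part.* Let $\bar G_k=(G_k+G_{k-K})/2$. The map $\nabla f$ is $\ell$-Lipschitz on the convex set $\operatorname{dom}P$. The descent lemma, (10), and summation by parts give
$$
\begin{aligned}
f(x^M)-f(x^N)&\le\sum_{k\in\mathbb Z}\langle G_k,s_k\rangle+\frac\ell2\|s\|^2\\
&=\sum_{k\in\mathbb Z}\langle\bar G_k,w_k\rangle+\sum_{k\in\mathbb Z}\langle G_{k+1}-G_k,r_k\rangle+\frac\ell2\|s\|^2\\
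&\le\sum_{k=N}^{M-1}\langle\bar G_k,w_k\rangle-a\langle\nabla f(x^N),v_N\rangle+\ell\|s\|\|r\|+\frac\ell2\|s\|^2 .
\end{aligned}
$$
The last step uses $\bar G_k=\nabla f(x^N)$ for $k<N$ and $\sum_{k<N}w_k=-av_N$.

For $N\le k<M$, let $\tilde g^k=\sum_i\nabla f_i(\tilde x^{\tau_i^k})$. Lemma 3.1 gives $\|\bar G_k-\tilde g^k\|\le\frac\ell2\sum_{j=1}^K\|s_{k-j}\|$, and hence
$$
\Big(\sum_{k=N}^{M-1}\|\bar G_k-\tilde g^k\|^2\Big)^{1/2}\le\frac{K\ell}2\|s\| .
$$
Moreover,
$$
\tilde g^k-g^k=\nabla f(x^N)-\sum_i\nabla f_i\big(x^{\min\{\tau_i^k,N\}}\big).
$$
This vector vanishes for $k\ge N+K$, and its norm is at most $\ell\Gamma_N$ by Lemma 3.1. The Cauchy–Schwarz inequality now yields
$$
\begin{aligned}
f(x^M)-f(x^N)\le{}&\sum_{k=N}^{M-1}\langle g^k,w_k\rangle+\ell\|s\|\Psi(\nu)\\
&+\sqrt K\ell\,\Gamma_N\|w\|-a\langle\nabla f(x^N),v_N\rangle .
\end{aligned}\tag{16}
$$

*The nonsmooth part.* Let $\theta=q+1/\alpha\ge1$ and $p^k=x^k+\theta v_k$ for $N\le k\le M$. Then $p^M=x^M$. For $N\le k<M$, we have $z^k=x^k+s_k/\alpha$, so (9) gives
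$$
(1+q)p^k=z^k+qp^{k+1}.
$$
By backward induction, every $p^k$ lies in $\operatorname{dom}P$. Using first $\xi^k\in\partial P(z^k)$ and then the convexity of $P$, we obtain
$$
\langle\xi^k,p^{k+1}-p^k\rangle=\frac{\langle\xi^k,p^{k+1}-z^k\rangle}{1+q}\le\frac{P(p^{k+1})-P(z^k)}{1+q}\le P(p^{k+1})-P(p^k).
$$
Since $\theta\delta_k=s_k-(p^{k+1}-p^k)$, this inequality and (7) imply
$$
\theta\langle\xi^k,\delta_k\rangle\ge\big(P(x^{k+1})-P(x^k)\big)-\big(P(p^{k+1})-P(p^k)\big).
$$
Sum over $k$, use $p^M=x^M$, and apply (6) with $y=p^N$:
$$
\sum_{k=N}^{M-1}\langle\xi^k,\delta_k\rangle\ge\frac{P(p^N)-P(x^N)}\theta\ge\langle\xi^N,v_N\rangle-D_N .
$$
Summing (7) and substituting $s=w-a\delta$, we conclude that
$$
P(x^M)-P(x^N)+\alpha\sum_{k=N}^{M-1}D_k\le\sum_{k=N}^{M-1}\langle\xi^k,w_k\rangle-a\langle\xi^N,v_N\rangle+aD_N. \tag{17}
$$

*Combining the two parts.* For $N\le k<M$, we have $g^k+\xi^k=-H^ks_k/\alpha$. By (12) and $\Psi(\nu)\ge\|s\|/2$,
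$$
\sum_{k=N}^{M-1}\langle g^k+\xi^k,w_k\rangle+\ell\|s\|\Psi(\nu)\le-\eta\|s\|^2,\qquad\eta:=\frac\ell2\Big(\frac{\bar\alpha}\alpha-1\Big)>0.
$$
Add (16) and (17), and use (8), $\|v_N\|\le\|s\|$, and $\|w\|\le\frac52\|s\|$. With $C_1=\frac52\sqrt K\ell+\frac K2(\ell+\bar\lambda/\alpha)$, we get
$$
\begin{aligned}
F(x^M)-F(x^N)+\alpha\sum_{k=N}^{M-1}D_k&\le-\eta\|s\|^2+C_1\Gamma_N\|s\|+\frac K2D_N\\
&\le-\frac\eta2\|s\|^2+\frac{C_1^2}{2\eta}\Gamma_N^2+\frac K2D_N .
\end{aligned}
$$
This proves (15).

(b) Fixing $N$ and letting $M\to\infty$ in (15) proves summability. Hence $d^k\to0$ and $\Gamma_k\to0$.

Suppose $x^k\to\bar x$ along a subsequence. By Lipschitz continuity, $\nabla f(x^k)$ converges along this subsequence to some $\bar g$. By (8), $(z^k,\xi^k)\to(\bar x,-\bar g)$ along it. The graph of $\partial P$ is closed [18, Theorem 24.4], so $-\bar g\in\partial P(\bar x)$. In particular, $\bar x\in\operatorname{dom}P$, and continuity gives $\bar g=\nabla f(\bar x)$. □

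Since $c(1)=4/3$, Theorem 4.1 covers PIAG with any stepsize
$$
\gamma<\frac8{3\ell(2K+1)},
$$
compared with $\gamma<2/(L(2K+1))$ in [2, 7]. The full factor $4/3$ is also available whenever the scaling matrices converge.

**Corollary 4.1** *Under Assumptions 2.1 and 2.2, suppose $\{H^k\}$ converges and $\alpha<8\underline\lambda/(3\ell(2K+1))$. Then (15) holds for some $\varepsilon,C>0$ and all sufficiently large $N$, and the conclusion of Theorem 4.1(b) remains valid.*

*Proof* Let $H=\lim_kH^k\succeq\underline\lambda I$, and pass to the variable $H^{1/2}x$. The iteration keeps its form, and $D_k$ is unchanged. Assumption 2.2 now holds with constant $\ell/\underline\lambda$. The new scaling matrices $H^{-1/2}H^kH^{-1/2}$ tend to $I$, so their eigenvalue bounds are eventually as close to $1$ as we wish. By continuity of (5), Theorem 4.1 applies from a sufficiently late iteration. Returning to the original norm changes only $\varepsilon$ and $C$. □

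**Remark 4.1** For $K=1$, Theorem 4.1 and Theorem 6.1 below hold with $c(\chi)=1+4/(25\chi-9)$. Only Lemma 3.4 needs a new proof.

Take $q=0$, so that $v=s$, and take $\nu=4/(5\chi-1)$. For $\|s\|=1$ and $t=\|\delta\|/2\le1$, we have $\langle s,\delta\rangle=2t^2$, $\|w\|\le2$, and $r_k(1)=\delta_{k+1}/4$. Thus $\Psi(0)=\frac32$ and
$$
\Psi(1)=\tfrac12\big(\sqrt{1+3t^2}+t+1\big)\le1+\tfrac12t+\tfrac34t^2\le\tfrac65(1+t^2).
$$
The inequality in (14) holds with $\Phi=1+\nu\big(1-\frac{(\chi-1)\nu}4\big)t^2$. Since $\frac\nu5+\frac{(\chi-1)\nu}4=\frac15$, convexity of $\Psi$ gives
$$
\Psi(\nu)\le\tfrac32\big(1-\tfrac\nu5+\tfrac45\nu t^2\big)\le\tfrac32\big(1-\tfrac\nu5\big)\Phi.
$$
This proves (12), because $1/(1-\frac\nu5)=1+4/(25\chi-9)$.

For $K=0$, no increase is possible, as gradient descent on $x^2/2$ shows.

## 5 Limits on the Stepsize

In this section, we bound how much further the stepsize can be increased. Let $c^*(K,\chi)$ be the supremum of the numbers $c$ for which
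$$
\alpha<c\,\frac{2\underline\lambda}{\ell(2K+1)}
$$
guarantees $d^k\to0$ for every problem (1) that is bounded below and every run of (2)–(4) satisfying Assumptions 2.1 and 2.2 with $\bar\lambda/\underline\lambda=\chi$.

**Theorem 5.1** *For all $K\ge2$ and $\chi\ge1$,*
$$
1+\frac1{10\sqrt\chi-7}\le c^*(K,\chi)\le\min\Big\{\frac32,\ 1+\frac1{\sqrt\chi}\Big\}.
$$
*The same bounds hold if $\ell$ is replaced by $L$ in the definition of $c^*$.*

*Proof* The lower bound is Theorem 4.1. For the upper bounds, take $m=1$, $f(x)=\|x\|^2/2$, $P\equiv0$, and $\underline\lambda=1$. Then $\ell=L=1$.

The first example is a discrete form of the classical construction behind the constant $3/2$; cf. [11, 12]. Let $n=1$, $H^k=1$, $x^0=1$, $\alpha=3/(2K+1)$, and $J=\lfloor1/\alpha\rfloor\le K$. Choose $\tau_1^k=\max\{0,k-K\}$ for $0\le k\le K+J$. Then $x^j=1-j\alpha$ for $0\le j\le K+1$. With $y=(J+\frac12)\alpha$, we have $|y-1|\le\alpha/2$, and so
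$$
x^{K+J+1}=1-(K+J+1)\alpha+\frac{J(J+1)}2\alpha^2=-1+\frac12\Big((y-1)^2-\frac{\alpha^2}4\Big)\le-1 .
$$
Repeat this delay pattern with period $K+J+1$. At the start of every period, $|d^k|=|x^k|\ge1$. Hence $c^*(K,\chi)\le3/2$.

It remains to treat $\chi>4$. Let $\mu=1/\sqrt\chi<1/2$, and set
$$
\phi=\sqrt{2\mu(1+\mu)},\qquad\omega=\frac{2\phi}{2K+1},\qquad\alpha=\frac{2(1+\mu)\sin(\omega/2)}\phi .
$$
Then $0<\alpha\le2(1+\mu)/(2K+1)<1$. Identify $\mathbb R^2$ with $\mathbb C$, and take $x^k=e^{\mathrm ik\omega}$ for $k\ge-K$ and $\tau_1^k=k-K$. With $s_k=x^{k+1}-x^k$, we have
$$
-\alpha x^{k-K}=\zeta s_k,\qquad\zeta:=\frac{1+\mu}\phi(\sin\phi+\mathrm i\cos\phi).
$$
Thus $\{x^k\}$ is generated by (2)–(4) provided that $H^ks_k=\zeta s_k$. This equation is satisfied by the real-linear map
$$
H^ky=\frac{\chi+1}2\,y+\Big(\zeta-\frac{\chi+1}2\Big)\frac{s_k}{\overline{s_k}}\,\overline y,
$$
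where the bars denote complex conjugation. The map is symmetric, with eigenvalues $\frac{\chi+1}2\pm|\zeta-\frac{\chi+1}2|$. They lie in $[1,\chi]$ if and only if $(\chi+1)\operatorname{Re}\zeta-|\zeta|^2-\chi\ge0$. Using $\sin\phi/\phi\ge1-\phi^2/6$, we find
$$
\begin{aligned}
\mu^2\big((\chi+1)\operatorname{Re}\zeta-|\zeta|^2-\chi\big)
&\ge(1+\mu^2)(1+\mu)\Big(1-\frac{\mu(1+\mu)}3\Big)-\frac{\mu(1+\mu)}2-1\\
&=\frac\mu6\big((1-\mu-2\mu^4)+2\mu^2(1-2\mu)\big)>0 .
\end{aligned}
$$
So Assumption 2.1 holds, while $\|d^k\|$ is a positive constant. Hence $c^*(K,\chi)\le1+\mu$. □

Thus the constant in [2] is not optimal for any fixed $\chi$, although it is the limit of the optimal constants as $\chi\to\infty$. For every $K\ge2$ and $\chi\ge1$, the possible gain $c^*(K,\chi)-1$ lies between $\frac1{10}\chi^{-1/2}$ and $\chi^{-1/2}$. For PIAG, our stepsize bound is at least $8/9$ of the best possible one.

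## 6 Convergence Rate Analysis

We now show that linear convergence requires no further restriction on the stepsize. Let $\bar{\mathcal X}$ be the set of stationary points. It is closed, by the argument at the end of the proof of Theorem 4.1. Define the residual
$$
d_I(x):=\operatorname{prox}_P(x-\nabla f(x))-x,
$$
where $\operatorname{prox}_P(y)$ minimizes $P+\frac12\|\cdot-y\|^2$. The following is [2, Assumption 6.1], which goes back to Luo and Tseng [19].

**Assumption 6.1**

(a) *$\bar{\mathcal X}\ne\emptyset$, and for each real $\zeta\ge\inf F$ there are $\kappa,\epsilon_0>0$ such that $\operatorname{dist}(x,\bar{\mathcal X})\le\kappa\|d_I(x)\|$ for all $x$ with $F(x)\le\zeta$ and $\|d_I(x)\|\le\epsilon_0$.*

(b) *There is $\delta_0>0$ such that any two stationary points at distance less than $\delta_0$ have the same objective value.*

It holds, for example, when $f$ is strongly convex, or when $f$ is quadratic (possibly nonconvex), $P$ is polyhedral, and $\bar{\mathcal X}\neq\emptyset$; see [2, Sect. 6]. In the next proof, the limiting objective value is identified as in [2]. The rate then follows from (15).

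**Theorem 6.1** *Let $\{x^k\}$ be generated by (2)–(4) under Assumptions 2.1, 2.2, and 6.1, with $\inf_kF(x^k)>-\infty$. Suppose that $\alpha<\bar\alpha$, or that the hypotheses of Corollary 4.1 hold. Then $\{x^k\}$ converges R-linearly to some $x^*\in\bar{\mathcal X}$, and $\{F(x^k)\}$ converges R-linearly to $F(x^*)$.*

*Proof* Below, $C_2,C_3,C_4$ are positive constants independent of the iteration index. By (15), $\{F(x^k)\}$ is bounded above and $\Gamma_k\to0$. Since $z^k=\operatorname{prox}_P(z^k+\xi^k)$ and $\operatorname{prox}_P$ is nonexpansive, (8) gives
$$
\|d_I(x^k)\|\le2\|d^k\|+\|\nabla f(x^k)+\xi^k\|\le\Big(\ell+\frac{2+\bar\lambda}\alpha\Big)\Gamma_k .
$$
Let $\bar x^k$ be a point of $\bar{\mathcal X}$ nearest to $x^k$. By Assumption 6.1(a),
$$
\|x^k-\bar x^k\|\le C_2\Gamma_k\quad\text{for all large }k. \tag{18}
$$
It follows that $\bar x^{k+1}-\bar x^k\to0$. By Assumption 6.1(b), $F(\bar x^k)$ equals a constant $\bar\upsilon$ for all large $k$.

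Stationarity of $\bar x^k$ and the Lipschitz continuity of $\nabla f$ imply
$$
F(x^k)-\bar\upsilon\ge-\frac\ell2\|x^k-\bar x^k\|^2, \tag{19}
$$
so $\liminf_kF(x^k)\ge\bar\upsilon$. In the other direction, (6) with $y=\bar x^k$, followed by (8) and (18), gives for large $k$
$$
\begin{aligned}
F(x^k)-\bar\upsilon&\le D_k+\langle\nabla f(x^k)+\xi^k,x^k-\bar x^k\rangle+\frac\ell2\|x^k-\bar x^k\|^2\\
&\le D_k+C_3\Gamma_k^2 .
\end{aligned}\tag{20}
$$

Define $T_N:=\sum_{k\ge N}(\|x^{k+1}-x^k\|^2+D_k)$, which is finite by Theorem 4.1(b) or Corollary 4.1. For $N\ge K$, the Cauchy–Schwarz inequality gives
$$
D_N+\Gamma_N^2\le(K+1)(T_{N-K}-T_{N+1}).
$$
Let $M\to\infty$ in (15), and use $\liminf_MF(x^M)\ge\bar\upsilon$ and (20). For all large $N$, we obtain
$$
T_{N+1}\le T_N\le C_4(T_{N-K}-T_{N+1}),
$$
and therefore
$$
T_{N+1}\le\frac{C_4}{1+C_4}\,T_{N-K}.
$$
Thus $T_N$ decays geometrically, and so do $\|x^{k+1}-x^k\|$, $D_k$, and $\Gamma_k$. Consequently, $\{x^k\}$ converges R-linearly to a point $x^*$. By (18), $\bar x^k\to x^*$, so $x^*\in\bar{\mathcal X}$, and Assumption 6.1(b) gives $F(x^*)=\bar\upsilon$. Finally, (18)–(20) give the R-linear convergence of the objective values. □

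In contrast to [2, Theorem 6.1] and [8], the admissible stepsizes do not depend on the error bound constant $\kappa$, which is rarely known. The convergence ratio does depend on $\kappa$, and we have not tried to optimize it.

## 7 Conclusions

We have shown that the IUG method converges for stepsizes beyond the bound of Tseng and Yun whenever $K\ge1$, with no added assumptions. Under their error bound assumption, it converges linearly throughout the enlarged range. For $K\ge2$, the possible gain has exact order $\chi^{-1/2}$ in the ratio of the eigenvalue bounds of the scaling matrices.

The exact value of $c^*(K,\chi)$ remains open. In particular, we do not know whether $c^*(K,1)$, which lies in $[4/3,3/2]$, tends to the scalar constant $3/2$ as $K\to\infty$.
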